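# STRICTLY CONVEX REGULARIZATIONS AND MINIMIZING SEQUENCES: SHARP GROWTH EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Humes and Silva proved that the accumulation points of the Proximal Point Method remain optimal when the quadratic term is replaced by a strictly convex function $\phi$ with zero gradient at the origin. We ask whether the objective values reach the infimum when no accumulation point is known to exist. We consider closed convex objectives on $\mathbb R^n$ that are bounded below, and regularization parameters bounded away from $0$ and $\infty$. For $n\ge2$, the answer is positive whenever $\phi(x)=O(\|x\|^n)$ at the origin, and the exponent $n$ cannot be lowered. More generally, the bounds $\phi(x)\le C\|x\|^p$ and $\phi(\lambda x)\ge c\lambda^q\phi(x)$, for small $x$ and $0<\lambda\le1$, where $1<p\le q$, guarantee a positive answer if and only if $n/p\le1+(n-1)/q$. We also find the exact threshold for a separable family of powers, and apply the results to augmented Lagrangians without constraint qualifications.*

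Keywords: Proximal point methods, minimizing sequences, augmented Lagrangians, convex programming.

## 1. INTRODUCTION

The Proximal Point Method (PPM) minimizes a convex function $f$ through a sequence of regularized problems. In the version of Humes and Silva [7], called the $\phi$-PPM, the iteration is

$$x^{i+1}=\operatorname*{argmin}_{x\in\mathbb R^n}\{f(x)+\alpha_i\phi(x-x^i)\},$$

where $\phi$ is strictly convex, $\nabla\phi(0)=0$, and the $\alpha_i$ are positive and bounded. The choice $\phi=\frac12\|\cdot\|^2$ gives the classical method [15], for which $f(x^i)\to\inf f$ even if the iterates are unbounded [6].

For a general $\phi$, Theorem 1 of [7] says that every accumulation point is a minimizer. Its corollary gives $f(x^i)\to\inf f$ *provided that an accumulation point exists*. Later analyses of non-radial regularizations [8, 11] give convergence along subsequences, or rates that depend on the diameter of a level set unless the iteration is modified.

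We determine which growth exponents of $\phi$ allow this proviso to be dropped when the $\alpha_i$ are also bounded away from zero. Suppose that $\phi(x)\le C\|x\|^p$ and $\phi(\lambda x)\ge c\lambda^q\phi(x)$ for small $x$ and $0<\lambda\le1$. Here $1<p\le q$, and $q=\infty$ means that the second bound is not required. We prove that $f(x^i)\to\inf f$ for every closed proper convex $f$ that is bounded below, as soon as

$$\frac np\le1+\frac{n-1}{q}.\tag{C}$$

No symmetry or angle condition is imposed on $\phi$. When (C) fails, we construct a $\phi$ with these exponents for which the values converge to a wrong limit, although $f$ is Lipschitz and has minimizers.

Section 2 contains the convergence theorem, for exact and inexact steps. Section 3 shows that (C) cannot be weakened. Section 4 settles a separable family of regularizations, and Section 5 treats augmented Lagrangians. Related work and limitations are discussed in Section 6.

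## 2. PROXIMAL POINT METHODS WITHOUT ACCUMULATION POINTS

We keep the two standing assumptions of [7]. The norm $\|\cdot\|$ is Euclidean.

ASSUMPTION 1: The objective $f:\mathbb R^n\to(-\infty,\infty]$ is a proper, lower semi-continuous (lsc) convex function with $\inf f>-\infty$.

ASSUMPTION 2: The regularization $\phi:\mathbb R^n\to(-\infty,\infty]$ is lsc and strictly convex. It is differentiable at $0$, and both $\phi(0)$ and $\nabla\phi(0)$ vanish.

Under these assumptions $\phi$ is continuous near the origin and positive away from it, and the subproblems below have unique solutions ([7], Sect. 2).

**$\phi$-PPM with relative errors**

*Let $0<\widehat\alpha\le\alpha_i\le\widetilde\alpha$ for all $i$, and let $\sigma\in[0,1)$.*

1. *Choose $x^1\in\operatorname{dom}f$.*
2. *Given $x^i$, put $f_i\doteq f+\alpha_i\phi(\cdot-x^i)$ and $G_i\doteq f(x^i)-\min f_i$. Take any $x^{i+1}$ with*

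$$f_i(x^{i+1})\le\min f_i+\sigma G_i.\tag{RC}$$

The exact method is the case $\sigma=0$. Criteria of the form (RC) are standard; see, for instance, [9].

ASSUMPTION 3: There are exponents $1<p\le q\le\infty$, with $p$ finite, and constants $C_0,c_0>0$ such that, for all $x$ in a ball centered at the origin:

(a) $\phi(x)\le C_0\|x\|^p$;

(b) $\phi(\lambda x)\ge c_0\lambda^q\phi(x)$ for $0<\lambda\le1$.

If $q=\infty$, condition (b) is omitted.

Throughout the paper we write

$$u\doteq1-1/q,\qquad v\doteq1-1/p,$$

so that $0<v\le u\le1$. Condition (C) then reads $n(1-v/u)\le1$. We use the convention $0^0=1$, and $\phi^*\ge0$ denotes the convex conjugate of $\phi$.

Let $\widetilde x^i$ be the minimizer of $f_i$. By the sum rule ([14], Th. 23.8) there is a vector $\gamma^i$ with

$$\gamma^i\in\partial\phi(\widetilde x^i-x^i),\qquad-\alpha_i\gamma^i\in\partial f(\widetilde x^i).\tag{1}$$

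We fix any such choice and put $a_i\doteq\phi(x^{i+1}-x^i)$. The convergence theorem rests on three lemmas.

LEMMA 1: *Under Assumptions 1 and 2:*

(i) *$\{f(x^i)\}$ is non-increasing, $\sum G_i<\infty$ and $\sum a_i<\infty$;*

(ii) *$\phi^*(\gamma^i)\le G_i/\widehat\alpha$;*

(iii) *$f(x^i)-f(y)\le G_i+\alpha_i\langle\gamma^i,y-x^i\rangle$ for all $y\in\mathbb R^n$.*

*Proof:* We have $G_i\ge0$, since $f_i(x^i)=f(x^i)$. Criterion (RC) can be written as

$$f(x^i)-f(x^{i+1})\ge\alpha_ia_i+(1-\sigma)G_i,$$

which gives (i). By (1), $\langle\gamma^i,\widetilde x^i-x^i\rangle=\phi(\widetilde x^i-x^i)+\phi^*(\gamma^i)$. Hence

$$f(y)\ge f(\widetilde x^i)-\alpha_i\langle\gamma^i,y-\widetilde x^i\rangle=f(x^i)-G_i+\alpha_i\phi^*(\gamma^i)-\alpha_i\langle\gamma^i,y-x^i\rangle.$$

Taking $y=x^i$ gives (ii), and dropping the term in $\phi^*$ gives (iii). □

LEMMA 2: *Under Assumptions 2 and 3, there are $b_0,C>0$ such that, whenever $0<b\le b_0$, $\phi^*(\gamma)\le b$ and $\phi(d)\le b_0$,*

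$$\|\gamma\|\le Cb^v,\qquad\langle\gamma,d\rangle\le2\phi(d)+Cb^u\phi(d)^{1-u},\qquad\|d\|\le C\phi(d)^{1-u}.$$

*Proof:* Choose $\varrho>0$ so that $\phi$ is continuous and Assumption 3 holds on the closed ball of radius $\varrho$. Choose $b_0\le\varrho^p$ smaller than the minimum of $\phi$ on the boundary of this ball. By convexity, the ball contains $\{\phi\le b_0\}$.

Fenchel's inequality gives $\langle\gamma,x\rangle\le b+\phi(x)$ for all $x$. Using it on the sphere $\|x\|=b^{1/p}$ gives the first bound. It also gives the second one when $\phi(d)>b$. The last two bounds are trivial for $d=0$.

Suppose that $0<\phi(d)\le b$, and take $t\ge1$ with $\phi(td)=b$. Then

$$1/t\le C'(\phi(d)/b)^{1-u}$$

for a constant $C'$. This follows from (b) if $q$ is finite, and is trivial if $q=\infty$. The second bound now follows from $\langle\gamma,d\rangle\le2b/t$. The third follows from $\|d\|\le\varrho/t$, with $b=b_0$. □

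The dimension enters through the next lemma. Its proof follows the determinant of a matrix under rank-one updates. This device is known from the theory of quasi-Newton methods [12] and from the elliptical potential lemma [1]. Here the weights of the updates are chosen so that the accumulated loss is a bounded factor, which is what allows equality in (C).

LEMMA 3: *Let $\beta_k>0$ be non-increasing with limit $0$. Let $r_k\in[0,1]$ and $\epsilon_k\in[0,1)$ satisfy $\sum\beta_kr_k<\infty$ and $\sum\epsilon_k<\infty$, and put $R_k\doteq1+\sum_{j<k}r_j$. Suppose that $w^k,\xi^k\in\mathbb R^n$ and $K>0$ satisfy, for all $k\ge1$ and $i<k$,*

$$\langle w^k,\xi^k\rangle\ge1-\epsilon_k,\qquad-K\beta_iR_k\le\langle w^i,\xi^k\rangle\le1,\qquad\|\xi^k\|\le KR_k.\tag{2}$$

*Suppose also that, for an orthonormal basis $e^1,\dots,e^n$ and numbers $s_1,\dots,s_n\in[0,1)$,*

$$|\langle w^k,e^l\rangle|\le K\beta_k^{1-s_l}\quad\text{for all }k,l.\tag{3}$$

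*Then $s_1+\dots+s_n>1$.*

*Proof:* Put $S_0\doteq0$, $S_k\doteq R_k/\beta_k$ and $\omega_k\doteq S_k-S_{k-1}\ge0$. Then $S_k\to\infty$. Define

$$A_k\doteq I+\sum_{i\le k}\omega_i\,w^i(w^i)^{\top},\qquad A_0\doteq I.$$

1\. *The weights.* In the sum $\sum_{j<k}\beta_kr_j$, each term tends to $0$ as $k\to\infty$ and is at most $\beta_jr_j$. By dominated convergence,

$$\beta_kR_k\to0.\tag{4}$$

Moreover,

$$\begin{aligned}\omega_{k+1}\beta_{k+1}^2&=\beta_{k+1}r_k+R_k\frac{\beta_{k+1}}{\beta_k}(\beta_k-\beta_{k+1})\\&\le\beta_{k+1}r_k+R_k(\beta_k-\beta_{k+1})\le2\beta_kr_k+\beta_kR_k-\beta_{k+1}R_{k+1}.\end{aligned}$$

Therefore $\Omega\doteq\sum_k\omega_k\beta_k^2$ is finite.

2\. *A lower bound for $\det A_k$.* By (2), $\langle w^i,\xi^k\rangle^2\le1+K^2\beta_i^2R_k^2$ for $i<k$. With $L\doteq K^2(1+\Omega)$, this gives

$$\langle A_{k-1}\xi^k,\xi^k\rangle\le U_k\doteq S_{k-1}+LR_k^2.$$

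The Cauchy–Schwarz inequality yields $\langle A_{k-1}^{-1}w^k,w^k\rangle\ge(1-\epsilon_k)^2/U_k$. Hence

$$\frac{\det A_k}{\det A_{k-1}}=1+\omega_k\langle A_{k-1}^{-1}w^k,w^k\rangle\ge(1-\epsilon_k)^2\,\frac{U_k+\omega_k}{U_k}.$$

Since $r_k\le1\le R_k=\beta_kS_k$ and $S_k\le U_k+\omega_k$, we have

$$U_{k+1}-(U_k+\omega_k)=Lr_k(2R_k+r_k)\le3L\beta_kr_k\,(U_k+\omega_k).$$

It follows that

$$\frac{\det A_k}{\det A_{k-1}}\ge\frac{(1-\epsilon_k)^2}{1+3L\beta_kr_k}\cdot\frac{U_{k+1}}{U_k}.$$

The infinite product of the first factors on the right is positive, and $U_{k+1}\ge S_k$. So there is $c>0$ with

$$\det A_k\ge cS_k\quad\text{for all }k.\tag{5}$$

3\. *An upper bound for $\det A_k$.* If $s_l=0$, then (3) gives $\langle A_ke^l,e^l\rangle\le1+K^2\Omega$. If $s_l>0$, we use $\beta_i^2=\beta_iR_i/S_i$ to obtain

$$\langle A_ke^l,e^l\rangle\le1+K^2\sum_{i\le k}(\beta_iR_i)^{1-s_l}\,\omega_iS_i^{s_l-1}.$$

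Now

$$\sum_{i\le k}\omega_iS_i^{s_l-1}\le\int_0^{S_k}t^{s_l-1}\,dt=\frac{S_k^{s_l}}{s_l}.$$

Together with (4) and $S_k\to\infty$, this shows that $\langle A_ke^l,e^l\rangle=o(S_k^{s_l})$.

By Hadamard's inequality, $\det A_k\le\prod_l\langle A_ke^l,e^l\rangle$. If $\sum s_l\le1$, this product is $o(S_k)$, contradicting (5). □

We come to the main result.

THEOREM 1: *Suppose that Assumptions 1, 2 and 3 and condition (C) hold. Then every sequence generated by the $\phi$-PPM with relative errors, with $0<\widehat\alpha\le\alpha_i\le\widetilde\alpha$, satisfies*

$$f(x^i)\to\inf_{x\in\mathbb R^n}f(x).$$

*Moreover,*

$$\liminf_{i\to\infty}\alpha_i\langle\gamma^i,z-x^i\rangle\le0\quad\text{for every }z\in\mathbb R^n.\tag{6}$$

*Proof:* By Lemma 1, relation (6) implies $\lim f(x^i)\le f(z)$ for every $z$. So it is enough to prove (6).

If some $G_i$ vanishes, then $\widetilde x^i=x^i$, and (1) shows that $x^i$ minimizes $f$. From then on the iterates are constant and $\gamma^j=0$, so (6) holds. We therefore assume that all $G_i$ are positive.

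Suppose that (6) fails. After a translation, $z=0$. After discarding finitely many iterates, there is $\delta>0$ such that, for all $i\ge1$,

$$h_i\doteq-\alpha_i\langle\gamma^i,x^i\rangle\ge\delta,\qquad G_i\le\widehat\alpha b_0,\qquad a_i\le\min\{b_0,1\},\qquad G_i+2\widetilde\alpha\sum_{l\ge1}a_l<\delta.$$

Below, $K$ denotes a sufficiently large constant. Put

$$y^i\doteq-\frac{\alpha_i\gamma^i}{h_i+G_i},\qquad r_i\doteq a_i^{1-u},\qquad R_k\doteq1+\sum_{l<k}r_l.$$

Then $\langle y^i,x^i\rangle\ge1-G_i/\delta$. For $j\ge i$ we have $f(x^j)\le f(x^i)$, so Lemma 1(iii) gives

$$\langle y^i,x^j\rangle\le1.\tag{7}$$

By Lemma 1(ii), we may apply Lemma 2 to $\gamma^i$ with $b=G_i/\widehat\alpha$ and to each step $d=x^{l+1}-x^l$. For $j\ge i$, this gives

$$\langle y^i,x^j\rangle\ge1-\frac{G_i}{\delta}-\frac{\widetilde\alpha}{\delta}\sum_{l=i}^{j-1}\Big(2a_l+C(G_i/\widehat\alpha)^ur_l\Big)\ge-KG_i^uR_j.\tag{8}$$

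The other two bounds of Lemma 2 give

$$\|y^i\|\le KG_i^v,\qquad\|x^j\|\le KR_j.\tag{9}$$

The sequence $\{G_i\}$ need not be monotone, so we pass to its running minimum $B_k\doteq\min_{i\le k}G_i$. Let $\pi(k)$ be the largest index $i\le k$ with $G_i=B_k$. The map $\pi$ is non-decreasing. Define

$$w^k\doteq y^{\pi(k)},\qquad\xi^k\doteq x^{\pi(k)},\qquad\beta_k\doteq B_k^u,\qquad\epsilon_k\doteq B_k/\delta.$$

Both $\epsilon_k$ and $\beta_kr_k\le G_k+a_k$ are summable. Relations (7)–(9) and the lower bound on $\langle y^i,x^i\rangle$ give (2). They also give

$$\|w^k\|\le KB_k^v=K\beta_k^{v/u}.\tag{10}$$

Thus (3) holds in any orthonormal basis, with $s_l=1-v/u$. Lemma 3 yields $n(1-v/u)>1$, contrary to (C). □

The case $p=n$, $q=\infty$ needs only an upper bound on $\phi$.

COROLLARY 1: *Let $n\ge2$, let Assumptions 1 and 2 hold, and suppose that $\phi(x)=O(\|x\|^n)$ as $x\to0$. Then the conclusions of Theorem 1 hold. In the plane, this covers every $\phi$ under Assumption 2 that has a Lipschitz gradient near the origin.*

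## 3. SHARPNESS OF THE EXPONENTS

We say that $\phi$ *fails* if there are a Lipschitz convex function $f:\mathbb R^n\to\mathbb R$ with $\min f=f(0)=0$ and a starting point for which the exact $\phi$-PPM with $\alpha_i\equiv1$ has $f(x^i)\ge1$ for all $i$.

In our examples the iterates follow a polygonal line, and traverse its $k$-th edge $D^k$ in $N_k$ equal steps. The objective is built from its subgradients, as in Rockafellar's theorem on cyclic monotonicity ([14], Th. 24.8).

LEMMA 4: *Let $\phi$ satisfy Assumption 2. For $k\ge k_0$, let $N_k$ be positive integers, $D^k\in\mathbb R^n$ and $\Gamma^k\in\partial\phi(D^k/N_k)$, with $\{\Gamma^k\}$ bounded. Put $M_{kj}\doteq\langle\Gamma^k,D^j\rangle$ and $\Delta_j\doteq M_{jj}$. Suppose that:*

(i) *$\sum_{j\ge k_0}\Delta_j\le1$;*

(ii) *$M_{kj}\ge\Delta_j$ for $j>k$, and $M_{kj}\le\Delta_j$ for $j<k$;*

(iii) *$M_{k,k-1}\le-3$ for $k>k_0$.*

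*Then $\phi$ fails.*

*Proof:* The $\Delta_j$ are non-negative, because $\partial\phi$ is monotone. Put

$$V^k\doteq\sum_{k_0\le j<k}D^j,\qquad c_k\doteq1+\sum_{j\ge k}\Delta_j,\qquad\ell_k(x)\doteq c_k-\langle\Gamma^k,x-V^k\rangle,$$

and let $f\doteq\max\{0,\sup_{k>k_0}\ell_k\}$. For $k>k_0$,

$$\ell_k(0)=c_k+\sum_{k_0\le j<k}M_{kj}\le c_{k_0}-3\le-1.\tag{11}$$

Hence $f$ is finite, convex and Lipschitz, and $\min f=f(0)=0$.

Summing (ii) over the edges between $V^k$ and $V^j$ gives $\ell_k(V^j)\le c_j$ for all $j$ and $k$, with equality for $j=k$ and $j=k+1$. So $f=\ell_k\ge1$ on the segment $[V^k,V^{k+1}]$ for every $k>k_0$, and $-\Gamma^k$ is a subgradient of $f$ at each point of this segment.

Start at $V^{k_0+1}$ and traverse each segment $[V^k,V^{k+1}]$ in $N_k$ equal steps. Each such step satisfies $\Gamma^k\in\partial\phi(x^{i+1}-x^i)$ and $-\Gamma^k\in\partial f(x^{i+1})$. It is therefore the exact proximal step with $\alpha_i=1$. □

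THEOREM 2: *Let $1<p\le q\le\infty$, with $p$ finite, and suppose that (C) does not hold. Then there is a finite $\phi$ on $\mathbb R^n$ that satisfies Assumptions 2 and 3 with these exponents and fails.*

*Proof:* If $q=\infty$, replace it by a finite value so large that (C) is still false. The hypothesis reads $nv<(n-1)u$; in particular, $n\ge2$. Choose $\kappa$ with

$$v<\kappa,\qquad\kappa'\doteq\frac{n\kappa}{n-1}<u,$$

and put $N_k\doteq2^{k^2}$ and $H_k\doteq N_k^\kappa$. The indices $j,k$ are at least $k_0$, where $k_0\ge n$ is large enough for the estimates below. Note that $N_j/N_k\ge2^j$ for $j>k$.

1\. *The polygonal line.* Let $e^1,\dots,e^n$ be the canonical basis, and put

$$D^j\doteq H_j\Big(1,\Big\lfloor\frac{j-1}{n-1}\Big\rfloor,\Big\lfloor\frac{j-2}{n-1}\Big\rfloor,\dots,\Big\lfloor\frac{j-n+1}{n-1}\Big\rfloor\Big).$$

Write $k=l+h(n-1)$ with integers $1\le l\le n-1$ and $h\ge0$, and put

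$$\Gamma^k\doteq\frac{4}{H_{k-1}}(e^{l+1}-he^1)+\frac{1}{k^2H_k}e^1.$$

Then

$$M_{kj}=\frac{4H_j}{H_{k-1}}\Big\lfloor\frac{j-k}{n-1}\Big\rfloor+\frac{H_j}{k^2H_k}.$$

Thus $\Delta_k=k^{-2}$. For $j>k$ we have $M_{kj}\ge k^{-2}\ge\Delta_j$, and for $j<k$ we have $M_{kj}\le-3H_j/H_{k-1}$. Conditions (i)–(iii) of Lemma 4 follow.

Let $j>k$. The integer part vanishes unless $j-k\ge n-1$, and in that case

$$j^2-(k-1)^2=(j-k+1)(j+k-1)\le\frac n{n-1}(j^2-k^2).$$

Hence

$$M_{kj}\le5j\,(N_j/N_k)^{\kappa'}\le\frac1{2j^2}(N_j/N_k)^u.$$

Put $d^k\doteq D^k/N_k$ and $\tau_k\doteq\langle\Gamma^k,d^k\rangle=1/(k^2N_k)$. Since $M_{kj}<0$ for $j<k$, we obtain

$$\langle\Gamma^k,d^j\rangle\le\tfrac12\tau_k^u\tau_j^{1-u}\quad\text{for all }j\ne k.\tag{12}$$

We also have $\|d^j\|\le njN_j^{\kappa-1}$ and $\|\Gamma^k\|\le5k/H_{k-1}$. As $v<\kappa<u$, these give

$$\|d^j\|\le\tau_j^{1-u},\qquad\|\Gamma^k\|=o(\tau_k^v).\tag{13}$$

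2\. *The regularization.* It remains to find $\phi$ with $\Gamma^k\in\partial\phi(d^k)$. Put $\zeta_k\doteq\tau_k^u/4$ and

$$\mu_k(x)\doteq\max\Big\{0,\Big\langle\Gamma^k-\zeta_k\frac{d^k}{\|d^k\|},x\Big\rangle\Big\}+\zeta_k\|x\|.$$

By (13), $\zeta_k\|d^k\|<\tau_k$. So $\mu_k(d^k)=\tau_k$ and $\nabla\mu_k(d^k)=\Gamma^k$. Moreover,

$$\mu_k(x)\le\max\{0,\langle\Gamma^k,x\rangle\}+2\zeta_k\|x\|.$$

By (12) and (13), there are numbers $\eta_k\to0$ such that

$$\mu_k(d^j)\le\tau_k^u\tau_j^{1-u}\quad\text{for all }j,k,\qquad\mu_k(x)\le\eta_k\tau_k^v\|x\|\quad\text{for all }x.\tag{14}$$

Define

$$\rho(t)\doteq\int_0^t\min\{s^{p-1},s^{q-1}\}\,ds,\qquad\phi_k(x)\doteq\tau_k\,\rho\big(\mu_k(x)/\tau_k\big),\qquad\phi\doteq\sup_k\phi_k.$$

The function $\rho$ is strictly increasing and strictly convex on $[0,\infty)$. It satisfies $\rho(t)\le\min\{t^p/p,\,t^q/q\}$, and $\rho(\lambda t)\ge\lambda^q\rho(t)$ for $0<\lambda\le1$.

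Each $\phi_k$ is strictly convex. Indeed, if two points are not on a common ray from the origin, the convexity inequality for $\mu_k$ is strict because of the term $\zeta_k\|x\|$. If two distinct points are on a common ray, $\mu_k$ takes different values at them, and the inequality for $\rho$ is strict.

By (14) and $vp=p-1$, we have $0\le\phi_k(x)\le\eta_k^p\|x\|^p$. So the supremum defining $\phi$ is finite and attained at every point, which makes $\phi$ strictly convex. Also $\phi(x)\le C_0\|x\|^p$ and $\phi(\lambda x)\ge\lambda^q\phi(x)$. Thus Assumptions 2 and 3 hold.

Finally, (14) and $uq=q-1$ give

$$\phi_k(d^j)\le\tau_k^{1-q}\mu_k(d^j)^q/q\le\tau_j/q=\phi_j(d^j).$$

Hence $\phi(d^j)=\phi_j(d^j)$, and $\Gamma^j=\nabla\phi_j(d^j)$ belongs to $\partial\phi(d^j)$. Lemma 4 applies. □

## 4. A SEPARABLE FAMILY

Theorems 1 and 2 describe the whole class defined by Assumption 3. We now give an exact answer for individual regularizations of the separable type used in multiplier methods [4]. For $1<p<q<\infty$, let

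$$\phi_{p,q}(x)\doteq\sum_{l=1}^n\theta(x_l),\qquad\theta(t)\doteq\begin{cases}t^q/q,&t\ge0,\\|t|^p/p,&t\le0.\end{cases}$$

This function is continuously differentiable, and satisfies Assumptions 2 and 3 with exponents $p,q$. It tolerates exactly one more dimension than (C) allows.

THEOREM 3: *Let $\phi=\phi_{p,q}$. If*

$$\frac{n-1}{p}\le1+\frac{n-2}{q},\tag{C$'$}$$

*then the conclusions of Theorem 1 hold for every $f$ under Assumption 1. Otherwise $\phi_{p,q}$ fails.*

*Proof:* The second assertion is proved in the appendix. For the first, follow the proof of Theorem 1 up to (10); condition (C) has not been used at that point. We look for a direction in which (10) can be improved.

By (2) and (10), $\|\xi^k\|\ge(1-\epsilon_k)B_k^{-v}/K$, so $\|\xi^k\|\to\infty$. Every coordinate of $x^{j+1}-x^j$ is at least $-(pa_j)^{1-v}$. Hence every coordinate of $\xi^k$ is at least $-K'T_k$, where $K'$ is a constant and

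$$T_k\doteq1+\sum_{j<k}a_j^{1-v}.$$

Since $B_j^va_j^{1-v}\le G_j+a_j$ is summable, the argument for (4) gives $B_k^vT_k\to0$. Thus $T_k=o(\|\xi^k\|)$. Let $e$ be an accumulation point of $\xi^k/\|\xi^k\|$. It is a unit vector with non-negative coordinates.

Dividing $\langle w^i,\xi^k\rangle\le1$ by $\|\xi^k\|$ gives $\langle w^i,e\rangle\le0$. For a bound from the other side, note that $\phi(te)\le nt^q$ for $t>0$. If $\phi^*(\gamma)\le b$, Fenchel's inequality with $t=b^{1/q}$ gives $\langle\gamma,e\rangle\le(n+1)b^u$. By Lemma 1(ii), after enlarging $K$,

$$-K\beta_i\le\langle w^i,e\rangle\le0\quad\text{for all }i.$$

Complete $e$ to an orthonormal basis. Then (3) holds with exponent $0$ for $e$ and exponent $1-v/u$ for the other $n-1$ vectors. Lemma 3 gives $(n-1)(1-v/u)>1$, which is the negation of (C′). □

For example, let $\theta(t)=t^4/4$ for $t\ge0$ and $\theta(t)=t^2/2$ for $t\le0$. With $\alpha_i\equiv1$, the method reaches the infimum of every $f$ under Assumption 1, from every starting point, if and only if $n\le4$.

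## 5. AUGMENTED LAGRANGIANS

Consider the problem

$$\min\{f(x)\mid g(x)\le0,\ x\in X^0\},\tag{P}$$

where $f$ and the $m$ components of $g$ are finite convex functions, and $X^0$ is convex. We assume that its optimal value is finite. Put

$$F(\lambda)\doteq\inf_{x\in X^0}\{f(x)+\langle\lambda,g(x)\rangle\},\qquad\bar F\doteq\sup_{\lambda\ge0}F(\lambda).$$

Given $\phi$ on $\mathbb R^m$, the generalized augmented Lagrangian method of [7] uses the penalties

$$P_i(y)\doteq\sup_{\lambda\ge0}\{\langle\lambda,y\rangle-\alpha_i\phi(\lambda-\lambda^i)\}.$$

It starts from $\lambda^1\ge0$ with $F(\lambda^1)>-\infty$, and computes

$$x^i\in\operatorname*{argmin}_{x\in X^0}\{f(x)+P_i(g(x))\},\qquad\lambda^{i+1}=\nabla P_i(g(x^i)).$$

Theorem 7 of [7] assumes Slater's condition in order to bound $\{\lambda^i\}$. The following result needs neither this condition nor the existence of multipliers.

THEOREM 4: *Let $\phi$ satisfy Assumptions 2 and 3 and (C), or let $\phi=\phi_{p,q}$ satisfy (C′), in both cases with $m$ in place of $n$. Suppose that $0<\widehat\alpha\le\alpha_i\le\widetilde\alpha$ and that the iterates are well defined. Then*

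$$F(\lambda^i)\to\bar F,\qquad\limsup_{i\to\infty}g_l(x^i)\le0\quad(1\le l\le m),\qquad\liminf_{i\to\infty}f(x^i)=\bar F.$$

*In particular, $\{x^i\}$ has a subsequence along which $f(x^i)\to\bar F$, and every accumulation point of this subsequence that lies in $X^0$ solves (P).*

*Proof:* We use the optimality conditions of the subproblem, which are equations (5) and (6) of [7] and do not depend on Slater's condition. They provide $\gamma^i\in\partial\phi(\lambda^{i+1}-\lambda^i)$ and $\nu^i\le0$, with $\langle\nu^i,\lambda^{i+1}\rangle=0$, such that

$$g(x^i)=\alpha_i\gamma^i+\nu^i,\qquad F(\lambda^{i+1})=f(x^i)+\alpha_i\langle\gamma^i,\lambda^{i+1}\rangle.$$

For every $\lambda\ge0$, it follows that

$$F(\lambda)\le f(x^i)+\alpha_i\langle\gamma^i,\lambda\rangle=F(\lambda^{i+1})+\alpha_i\langle\gamma^i,\lambda-\lambda^{i+1}\rangle.\tag{15}$$

Thus $\{\lambda^i\}$ is the exact $\phi$-PPM sequence for the function equal to $-F$ on $\mathbb R^m_+$ and to $+\infty$ elsewhere, and $\gamma^i$ satisfies (1). This function satisfies Assumption 1, by weak duality.

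Theorem 1 or Theorem 3 gives $F(\lambda^i)\to\bar F$. Lemmas 1 and 2 give $\gamma^i\to0$, which proves the assertion on $g$. By (15), it also gives $\liminf f(x^i)\ge\bar F$. Finally, $\langle\gamma^i,\lambda^{i+1}-\lambda^i\rangle\ge0$, so

$$f(x^i)\le\bar F-\alpha_i\langle\gamma^i,\lambda^i\rangle.$$

Relation (6) with $z=0$ gives $\liminf f(x^i)\le\bar F$. The last assertion follows from continuity and weak duality. □

Condition (C) is sharp here as well.

PROPOSITION 1: *Let $p,q$ be as in Assumption 3, with $m/p>1+(m-1)/q$. Then there are a $\phi$ under Assumptions 2 and 3 and a problem (P) with the following properties. Both (P) and its dual have solutions and optimal value $0$, but some run with $\alpha_i\equiv1$ has $f(x^i)\ge1$ and $F(\lambda^i)\le-1$ for all $i$.*

*Proof:* Take $\phi$, $\Gamma^k$ and $\ell_k$ from Theorem 2 and Lemma 4, in dimension $m$. Call the resulting iterates $\lambda^i$. They are non-negative, because $D^k\ge0$.

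Let $X^0\subset\mathbb R^m\times\mathbb R$ be the closed convex hull of $(0,0)$ and the points $(\Gamma^k,-\ell_k(0))$, $k>k_0$. Let (P) be the problem of minimizing $t$ over $(y,t)\in X^0$, subject to $y\le0$. Then

$$F=-\max\{0,\sup_{k>k_0}\ell_k\}.$$

By (11), the point $(0,0)$ and the multiplier $0$ are optimal, with value $0$. Lemma 4 gives $F(\lambda^i)\le-1$.

Suppose that step $i$ lies on the $k$-th edge, and put $x^i\doteq(\Gamma^k,-\ell_k(0))$. Since $\Gamma^k\in\partial\phi(\lambda^{i+1}-\lambda^i)$, we have $\nabla P_i(\Gamma^k)=\lambda^{i+1}$. Since $F(\lambda^{i+1})=-\ell_k(\lambda^{i+1})$, the point $x^i$ minimizes $t+\langle\lambda^{i+1},y\rangle$ over $X^0$. By convexity of $P_i$, it also minimizes $t+P_i(y)$. Its objective value is $-\ell_k(0)\ge1$. □

## 6. FINAL REMARKS

### 6.1. Related work

The question studied here is whether a sequence whose subgradients tend to zero is minimizing. Auslender and Crouzeix [3] studied the objectives for which this is always true. In his work on bundle methods with general stabilizing terms, Frangioni [5] used a property of the type (6), called asymptotic complementarity, to pass from stationarity to optimality. The reduction to (6) is therefore known. What Theorem 1 adds is that (6) follows from the growth of $\phi$ and the dimension, for every $f$ under Assumption 1.

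For descent methods based on a norm, bounded level sets can be avoided by estimating the distance to a comparison point by the sum of the step lengths [10, 13]. That argument uses the fact that a step and its reverse have the same length. Nothing similar holds for $\phi_{p,q}$, where $\phi(-x)/\phi(x)$ is unbounded near the origin. Our proof instead tests each subgradient only against later iterates, in (7) and (8).

For the quadratic penalty, augmented Lagrangian methods without constraint qualifications, including infeasible problems, are analyzed in [2].

### 6.2. Scope of the results

The proof of Theorem 1 allows a different exponent in each coordinate. If (a) is replaced by $\phi(x)\le C_0\sum_l|x_l|^{p_l}$, with finite $p_l\in(1,q]$, then the first bound of Lemma 2 holds coordinatewise. Lemma 3 applies with $s_l=1-(1-1/p_l)/u$, so the condition $\sum_l1/p_l\le1+(n-1)/q$ is sufficient.

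Condition (C) is necessary for the class defined by Assumption 3, but not for each of its members, as Theorem 3 shows.

Unlike Theorem 1 of [7], our positive results require the parameters to be bounded away from zero, which is condition (i) in Theorem 2 of [7]. Our criterion (RC) also differs from the acceptance criterion used there. Finally, we prove convergence of the values only: we make no claim on rates or on convergence of the iterates, and the primal values in Theorem 4 are controlled only along a subsequence.

## APPENDIX A. FAILURE OF THE SEPARABLE REGULARIZATION

We prove the second assertion of Theorem 3. The negation of (C′) reads $(n-1)v<(n-2)u$; in particular, $n\ge3$. Choose $\kappa$ and $\kappa'$ with

$$v<\kappa,\qquad\frac{n-1}{n-2}\,\kappa<\kappa'<u.$$

Let $e^1,\dots,e^n$ be the canonical basis, and let $[k]\in\{1,\dots,n-1\}$ be congruent to $k$ modulo $n-1$. Put

$$N_k\doteq2^{k^2},\qquad H_k\doteq N_k^\kappa,\qquad Z_k\doteq N_kH_k^{-1/(p-1)},\qquad Y_k\doteq N_k^u/k,$$

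$$D^k\doteq-Z_ke^{[k]}+4H_{k+1}e^{[k+1]}+Y_ke^n.$$

Then

$$\Gamma^k\doteq\nabla\phi_{p,q}(D^k/N_k)=-H_k^{-1}e^{[k]}+t_ke^{[k+1]}+s_ke^n,$$

where $t_k\doteq(4H_{k+1}/N_k)^{q-1}$ and $s_k\doteq(Y_k/N_k)^{q-1}=k^{1-q}N_k^{-u}$. We check the hypotheses of Lemma 4 for a large $k_0$.

1\. *The case $j=k$.* We have

$$\Delta_k=\frac{Z_k}{H_k}+4t_kH_{k+1}+s_kY_k=N_k^{1-\kappa/v}+\Big(\frac{4H_{k+1}}{N_k^u}\Big)^q+k^{-q}.$$

This is summable, since $v<\kappa<u$ and $q>1$. So (i) holds for large $k_0$.

We may also assume that $t_k$ and $s_k$ are decreasing and that $4H_{k+1}\le Y_k$ for $k\ge k_0$. Then $\{\Gamma^k\}$ is bounded, $t_k\le s_k$, and $Z_k\le H_k\le Y_k/4$.

2\. *The case $j<k$.* The positive terms of $\langle\Gamma^k,D^j\rangle$ are $s_kY_j$ and, if $[j]=[k]$, also $Z_j/H_k$ and $4t_kH_{j+1}$. Each is at most the corresponding term of $\Delta_j$. Hence $M_{kj}\le\Delta_j$.

For $j=k-1$, coordinate $[k]$ contributes $-4$. So $M_{k,k-1}\le\Delta_{k-1}-4\le-3$, which is (iii).

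3\. *The case $j>k$.* The last coordinate contributes

$$s_kY_j\ge j^{-q}(N_j/N_k)^u\ge16\,(N_j/N_k)^{\kappa'}.$$

The second inequality holds for large $k_0$, because $N_j/N_k\ge2^j$.

There are at most two negative terms. The first is $-t_kZ_j$, which occurs if $[j]=[k+1]$. It is at least $-s_kY_j/4$.

The second is $-4H_{j+1}/H_k$, which occurs if $[j+1]=[k]$. In that case $j-k\ge n-2$, so

$$(j+1)^2-k^2=(j-k+1)(j+k+1)\le\frac{n-1}{n-2}\Big(1+\frac1{k_0}\Big)(j^2-k^2).$$

For large $k_0$ this gives $H_{j+1}/H_k\le(N_j/N_k)^{\kappa'}$. So the second term is also at least $-s_kY_j/4$.

Therefore $M_{kj}\ge s_kY_j/2\ge1\ge\Delta_j$. This completes the verification of (ii), and Lemma 4 shows that $\phi_{p,q}$ fails. □
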